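# On Exact Tail Conditions for Consistency of Bayesian Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which priors on the number of experts $K$ make Bayesian inference with mixtures of logistic regression consistent, whatever fully supported prior is placed on the other parameters. If the predictors have a density, the necessary and sufficient condition is that the tail of $K$ be at most geometric. If their distribution is arbitrary, a Poisson-type tail is sufficient, and it is necessary from dimension four on. The true regression function need not be smooth, the parameters need not be bounded or have moments, and hierarchical mixtures are covered. When the condition fails, even the plug-in classifier can be inconsistent.

The main tool is a geometric theorem: in every dimension, the metric entropy of unions of $k$ disjoint convex sets is, up to constants, $k$ times that of one convex set, with no factor $\ln k$. It also shows that, when the predictors have a density, single-layer mixtures with independent symmetric priors on the experts classify consistently with no tail condition at all.

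## 1 Introduction

Mixtures of experts (ME, Jacobs, Jordan, Nowlan and Hinton 1991) and hierarchical mixtures of experts (HME, Jordan and Jacobs 1994) combine simple regression models through 'gates' that depend on the predictors. In the Bayesian treatment (Peng, Jacobs and Tanner 1996), the number of experts $K$ can itself be given a prior. That prior is the usual protection against overfitting. *How strongly must it penalize large $K$ for the inference to be reliable?*

Ge and Jiang (2006) gave a sufficient condition for mixtures of logistic regression. They assumed a uniform design, a twice differentiable log-odds, independent normal priors on all parameters, and a tail of $K$ thinner than $\exp(-k^q)$ for some $q>1$. Their method, which follows Lee (2000), requires both a 'tail condition' and an 'entropy condition'. They pointed out that their bounds cannot reconcile the two for the geometric and Poisson priors, and they thinned these priors artificially.

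We show that the two excluded priors are exactly the critical ones. The geometric tail is the threshold for every design with a density (Theorem 1). The Poisson tail is the threshold for arbitrary designs in dimension at least four (Theorem 2).

Earlier positive results depend on the parameter prior. Norets and Pati (2017) allow geometric tails for kernel-gated normal mixtures, under tail conditions on the parameters and a smooth truth. Bariletto, Nguyen, Ho and Rinaldo (2026) obtain rates for softmax gates with compact parameter spaces, boundedly many experts and a truth inside the model. Coram and Lalley (2006) study one prior on step functions of one variable. They note that the general theorem of Barron, Schervish and Wasserman (1999) asks for a Poisson-type tail, and that of Walker (2004) for an exponential one. They then remove the tail condition for their prior, unless the truth is identically $1/2$.

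The main difficulty is a logarithm. Counting parameters bounds the entropy of $k$ experts by $k\ln k$, whereas a geometric tail can only pay for entropy of order $k$. Distribution-free arguments cannot close the gap, since the Vapnik–Chervonenkis (VC) dimension really is of order $k\ln k$ in dimension four. The uniform design does not obviously help either. Unbounded gates produce needle-shaped and plate-shaped cells, and specifying the orientation of one such cell can take order $\ln k$ bits.

To handle this difficulty we use the fact that the cells are disjoint. Any large family of essentially different ellipsoids has many intersecting pairs, so few of its subfamilies are packings. This leads to Theorem 3, which extends the entropy theorem of Dudley and Bronshtein from one convex set to $k$ disjoint ones, and is sharp in both $k$ and the accuracy. The count adapts the method of Kleitman and Winston (1982) for independent sets in graphs, with a second-moment overlap estimate in the style of Córdoba (1977). Soft gates are then treated as averages of random convex partitions.

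Necessity raises another difficulty. In the counterexamples of Diaconis and Freedman (1993) and Barron, Schervish and Wasserman (1999), the posterior favors rapidly oscillating functions, and averaging can cancel the oscillations. To mislead a classifier, we make a single oscillating function dominate. We use a random code with power-law weights, a device suggested by the random energy model (Ruelle 1987).

These bad priors make the experts strongly dependent. Theorem 4 shows that with independent experts no tail condition is needed, in any dimension and for any prior on single-layer gates, except on the set where the truth equals the prior mean of an expert.

## 2 Notation and Definitions

### 2.1 Models

The predictor $X$ has a distribution $Q$, called the *design*, on $\Omega=[0,1]^s$. The response $Y$ is binary, and $\mu_0(x)=P(Y=1\mid X=x)$ is an arbitrary measurable function.

A mixture of $k$ experts has regression function
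$$\mu_\theta(x)=\sum_{j=1}^k g_j(x)p_j(x),\qquad p_j(x)=\frac{1}{1+e^{-\alpha_j-\beta_j^Tx}}.$$
In a *single-layer* mixture, $g_j=e^{\ell_j}/\sum_l e^{\ell_l}$ with affine *scores* $\ell_j$. Subtracting $\ell_1$ from all scores gives the parameter space $\Theta_k=\mathbb R^{(s+1)(2k-1)}$. Splitting an expert into equal copies represents the same function with any larger number of experts (Ge and Jiang 2006, Proposition 3).

In a *hierarchical* mixture, the experts are the leaves of a tree whose internal nodes have at least two children each. Every internal node carries a single-layer gate, and $g_j$ is the product of the gate probabilities on the path to leaf $j$. The word 'mixture' covers both cases.

We write $|A|$ for the volume of a set and $\|\cdot\|$ for the $L_1(Q)$ norm. The entropy $H(\varepsilon,\mathcal F,Q)$ is the logarithm of the smallest size of an $\varepsilon$-net of $\mathcal F$ in this norm. Sets are identified with their indicators. Ellipsoids are open, and $\rho E$ is the dilation of $E$ about its center. Constants $C$ depend only on $s$ unless indicated, and may change from line to line.

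### 2.2 Bayesian inference

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Their law is $P_0$ under $\mu_0$ and $P_\theta$ under $\mu_\theta$. Put
$$L_n(\mu)=\prod_{i=1}^n\mu(X_i)^{Y_i}\{1-\mu(X_i)\}^{1-Y_i},\qquad R_n(\theta)=L_n(\mu_\theta)/L_n(\mu_0).$$
A prior $\pi$ is any distribution on mixtures, and $\lambda_k=\pi(K=k)$. The posterior $\pi(\cdot\mid\text{data})$ is proportional to $R_n\,d\pi$. The posterior mean of $\mu_\theta$ is $\hat\mu_n$, and the plug-in classifier is $\hat C_n=I[\hat\mu_n>1/2]$.

Let $KL_\gamma=\{\theta:-E_0\ln R_1(\theta)\le\gamma\}$. The truth is in the *Kullback–Leibler (KL) support* of $\pi$ if $\pi(KL_\gamma)>0$ for all $\gamma>0$. The prior is *fully supported* if $\lambda_k>0$ for infinitely many $k$, and $\pi$ charges every nonempty open subset of $\Theta_k$ for each such $k$.

### 2.3 Consistency

We use the three notions of Ge and Jiang (2006).

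**Definition 1** (*D-consistency*). $\pi(\|\mu_\theta-\mu_0\|>\varepsilon\mid\text{data})\to0$ in probability for all $\varepsilon>0$.

This is equivalent to Hellinger consistency for the joint density of $(X,Y)$.

**Definition 2** (*R-consistency*). $\int(\hat\mu_n-\mu_0)^2dQ\to0$ in probability.

**Definition 3** (*C-consistency*). The excess misclassification probability $\int_{\{\hat C_n\ne C_o\}}|2\mu_0-1|\,dQ$ tends to zero in expectation, where $C_o=I[\mu_0>1/2]$.

**Proposition 1** (Ge and Jiang 2006, Proposition 1). *D-consistency implies R-consistency, which implies C-consistency.*

This holds for any $Q$. The first implication is Jensen's inequality. The second holds because $|\mu_0-1/2|\le|\hat\mu_n-\mu_0|$ wherever the two classifiers disagree.

## 3 Results and Conditions

In the first two theorems, $\lambda$ is a distribution on the positive integers with infinite support.

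**Theorem 1** (*Designs with a density*). *Let $Q$ have a Lebesgue density. The following are equivalent.*

*(i) $\sum_k\lambda_ke^{ck}<\infty$ for some $c>0$.*

*(ii) Every prior with $K\sim\lambda$ is D-consistent at every $\mu_0$ in its KL support.*

*(iii) Every fully supported prior with $K\sim\lambda$ is C-consistent at $\mu_0\equiv2/3$.*

By Lemma 4, a fully supported prior satisfying (i) is therefore D-, R- and C-consistent at every measurable $\mu_0$. If (i) fails, classification can fail even when the truth is a single constant expert.

**Theorem 2** (*Arbitrary designs*). *Consider the condition*

*(iv) $\sum_k\lambda_kk^{ck}<\infty$ for some $c>0$.*

*a) If (iv) holds, then (ii) holds for every design $Q$.*

*b) If (iv) fails and $s\ge4$, then (iii) fails for some design $Q$.*

A Poisson prior satisfies (iv), while a geometric prior satisfies only (i). The following result accounts for the difference between the two theorems. Put $\psi(\varepsilon)=\varepsilon^{-(s-1)/2}$ if $s\ge2$, and $\psi(\varepsilon)=\ln(e/\varepsilon)$ if $s=1$.

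**Theorem 3** (*Entropy of disjoint convex sets*). *Let $\mathcal U_k$ be the class of unions of at most $k$ pairwise disjoint convex subsets of $\Omega$. There are $c,C,\varepsilon_0>0$, depending only on $s$, such that for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,k\,\psi(\varepsilon)\le H(\varepsilon,\mathcal U_k,\mathrm{Lebesgue})\le C\,k\,\psi(\varepsilon).$$

Finally we consider priors with independent experts.

**Theorem 4** (*Independent experts*). *Let $Q$ have a density. Consider single-layer mixtures with an arbitrary joint prior on $K$ and the gates. Suppose that, given these, the experts are independent and $Ep_j(x)=m(x)$ for a fixed function $m$. If $\mu_0$ is in the KL support, then for all $\varepsilon>0$,*
$$\pi\Big(\int|\mu_0-m|\,|\mu_\theta-\mu_0|\,dQ>\varepsilon\ \Big|\ \text{data}\Big)\to0\quad\text{almost surely.}$$
*In particular:*

*a) D-consistency holds if $Q(\mu_0=m)=0$.*

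*b) C-consistency always holds if each $(\alpha_j,\beta_j)$ is conditionally symmetric about zero.*

**Remark 1.** The implication (i)⇒(ii) and Theorem 4 also hold when the gates are the indicators of an arbitrary finite partition into convex cells. The proof of Lemma 2a then needs no randomization of the gates, and Lemma 7 is trivial. For partition priors some exception at the prior mean is unavoidable (Diaconis and Freedman 1993). For their particular prior, Coram and Lalley (2006) need to exclude only $\mu_0\equiv1/2$.

**Remark 2** (*Nonstochastic $K$*). Let $\pi_n$ be priors on at most $k_n$ experts with $\pi_n(KL_\gamma)\ge e^{-o(n)}$ for each $\gamma>0$. If $Q$ has a density, then $k_n=o(n)$ gives D-consistency. Only the denominator bound in Lemma 3 changes. Jensen's inequality, the bound $E_0|\ln R_1|\le\gamma+\sqrt{2\gamma}$ on $KL_\gamma$, and Markov's inequality give $P_0(\int R_nd\pi_n<e^{-cn})\to0$ for every $c>0$.

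The proofs below use lemmas stated in Section 4 and proved in the Appendix.

### 3.1 Proof of Theorem 1

*(i)⇒(ii).* Fix $\varepsilon>0$, and let $\mathcal H$ be a finite set of functions with $\ln\#\mathcal H\le n\varepsilon^2/4$. Put $\phi_h=\operatorname{sign}(h-\mu_0)$ and
$$T_n=\Big\{\frac1n\sum_{i=1}^n\phi_h(X_i)\{Y_i-\mu_0(X_i)\}\le\varepsilon\ \text{ for all }h\in\mathcal H\Big\}.$$
Hoeffding's inequality gives $P_0(T_n^c)\le e^{-n\varepsilon^2/4}$, and
$$P_\theta(T_n)\le e^{-n\varepsilon^2/2}\quad\text{if }\int\phi_h(\mu_\theta-\mu_0)\,dQ\ge2\varepsilon\text{ for some }h\in\mathcal H.\tag{1}$$
By the triangle inequality,
$$\int\phi_h(\mu-\mu_0)\,dQ\ge\|\mu-\mu_0\|-2\varepsilon\quad\text{if }\|\mu-h\|\le\varepsilon.\tag{2}$$

By Lemma 2a there is $\delta>0$ such that $\mathcal H$ can be taken to be an $\varepsilon$-net of all mixtures with at most $\delta n$ experts. Lemma 3 then shows that the posterior probability of $\{K\le\delta n,\ \|\mu_\theta-\mu_0\|>4\varepsilon\}$ tends to zero. It does the same for $\{K>\delta n\}$, whose prior probability is exponentially small by (i). The convergence is almost sure.

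*(ii)⇒(iii).* Apply Lemma 4 and Proposition 1.

*(iii)⇒(i).* If (i) fails, then $\ln(1/\lambda_k)=o(k)$ along a subsequence. Choose cut points $t_1<\dots<t_{k-1}$ on the first coordinate that divide $\Omega$ into $k$ slabs of $Q$-mass $1/k$. Take scores $\ell_j=b\sum_{l<j}(x_1-t_l)$. As $b\to\infty$, the gates converge in $L_1(Q)$ to the indicators of the slabs. Using constant experts, we see that $Q$ has resolution $k$ with $k$ experts (Definition 4). Lemma 5 now shows that (iii) fails. □

### 3.2 Proof of Theorem 2

For a), repeat the proof of (i)⇒(ii) with the cutoff $k_n=\lfloor\delta n/\ln n\rfloor$. Lemma 2b supplies the net when $\delta$ is small. By (iv), $\pi(K>k_n)=O(k_n^{-ck_n})$, which is exponentially small in $n$.

For b), failure of (iv) gives a subsequence along which $\ln(1/\lambda_k)=o(k\ln k)$. Apply Lemma 6 to this subsequence, and then Lemma 5. □

### 3.3 Proof of Theorem 3

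We use Lemma 1 and the known case of a single set. The convex subsets of a fixed convex body have $\varepsilon$-entropy of exact order $\psi(\varepsilon)$ for the distance $|A\triangle B|$, as $\varepsilon\to0$ (Bronshtein 1976; Dudley 1999, Section 8.4). For $s=1$ this is elementary.

*Upper bound.* Let $D_1,\dots,D_k$ be disjoint convex sets. Discard those of volume less than $\varepsilon/k$, at a total loss of at most $\varepsilon$. Each remaining set satisfies $v_i\le|D_j|<2v_i$ for one of the numbers $v_i=2^i\varepsilon/k\le1$, $i\ge0$. Lemma 1a gives it an 'anchor' $E_j\in\mathcal E_{v_i}$ with $E_j\subset D_j\subset\rho E_j$.

The anchors are disjoint and there are at most $k$ of them. By Lemma 1b, for any $z\in(0,1]$ the number of possible systems of anchors is at most
$$z^{-k}\prod_i\exp(Cz^\kappa/v_i)\le z^{-k}\exp(2Cz^\kappa k/\varepsilon).$$
With $z=\varepsilon^{1/\kappa}$ this is at most $\exp\{Ck\ln(e/\varepsilon)\}$.

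Now map $\rho E_j$ affinely onto the unit ball. The single-set result gives a list of at most $\exp\{C\psi(\varepsilon)\}$ sets, depending only on $E_j$, one of which differs from $D_j$ in volume at most $\varepsilon|E_j|$. These errors sum to at most $\varepsilon$. We obtain a $2\varepsilon$-net, consisting of sets, whose logarithmic size is at most $Ck\ln(e/\varepsilon)+Ck\psi(\varepsilon)\le Ck\psi(\varepsilon)$.

*Lower bound.* For small $\varepsilon$ there are $M\ge\max\{16,e^{c\psi(\varepsilon)}\}$ convex subsets of $\Omega$ at mutual distances greater than $4\varepsilon$. Divide $\Omega$ into $k$ equal slabs, each an affine copy of $\Omega$, and place a copy of one of these sets in each slab.

A Hamming ball of radius $k/2$ in $\{1,\dots,M\}^k$ has at most $2^kM^{k/2}$ points. Greedy selection therefore gives at least $M^{k/4}$ placements, any two of which differ in more than $k/2$ slabs. Their unions are more than $2\varepsilon$ apart. □

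### 3.4 Proof of Theorem 4

Call $w_j=\int_\Omega g_j\,dx$ the *load* of expert $j$. The loads sum to one. For $M>0$, replace the lightly loaded experts by their prior mean:
$$\mu^M=m+\sum_{j:\,w_j\ge M/n}g_j(p_j-m).$$
Fix $\varepsilon\in(0,1)$. Let $q$ be the density of $Q$, choose $b\ge1$ with $Q(q>b)\le\varepsilon$, and put $\delta=\varepsilon/b$. Call a sequence of parameter sets *negligible* if its posterior probability tends to zero almost surely.

*Step 1: for each sufficiently large fixed $M$, the set $B_n=\{\|\mu^M-\mu_0\|>6\varepsilon\}$ is negligible.*

At most $n/M$ experts enter $\mu^M$. Hence $\mu^M=F+m(1-G)$ with $F,G\in\mathcal F_{\lfloor n/M\rfloor}$, the class in Lemma 2a. For large $M$ these functions have an $\varepsilon$-net $\mathcal H$ with $\ln\#\mathcal H\le n\varepsilon^2/4$. Define $T_n$ as in Section 3.1.

Under the prior, condition on $K$, the gates and the experts entering $\mu^M$. These determine whether $B_n$ occurs. If it does, (2) gives $h\in\mathcal H$ with $\int\phi_h(\mu^M-\mu_0)dQ>4\varepsilon$. The sum
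$$\sum_{j:\,w_j<M/n}\int_{\{q\le b\}}\phi_h\,g_j(p_j-m)\,dQ$$
has independent centered terms bounded by $bw_j$, and $\sum w_j^2\le M/n$ over these indices. By Hoeffding's inequality it is at least $-\varepsilon$, except with probability $\exp\{-n\varepsilon^2/(2b^2M)\}$. Outside this exception, $\int\phi_h(\mu_\theta-\mu_0)dQ\ge2\varepsilon$. By (1),
$$\int_{B_n}P_\theta(T_n)\,d\pi\le e^{-n\varepsilon^2/(2b^2M)}+e^{-n\varepsilon^2/2},$$
and Lemma 3 applies.

*Step 2: light experts average out where none of them has a large gate.*

Fix such an $M$, and let
$$A=\{x\in\Omega:g_j(x)\le\delta^2\text{ whenever }w_j<M/n\},\qquad W=\int_A|\mu_\theta-\mu^M|\,dx.$$
Condition on $K$ and the gates. For $x\in A$, the variable $\mu_\theta(x)-\mu^M(x)$ is centered with variance at most $\delta^2$, so $EW\le\delta$. Changing a light expert $j$ changes $W$ by at most $w_j$. The bounded differences inequality gives $\pi(W>2\delta)\le e^{-2\delta^2n/M}$. By Lemma 3, $\{W>2\delta\}$ is negligible.

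*Step 3: elsewhere the truth must be close to $m$.*

Put $M'=\Lambda M$, with $\Lambda$ from Lemma 7. That lemma gives $\int_{\Omega\setminus A}|\mu^{M'}-m|\,dx\le\delta$. Step 1 applies to both $M$ and $M'$. Outside a negligible set, therefore,
$$\int_A|\mu_\theta-\mu_0|\,dQ\le6\varepsilon+2b\delta+\varepsilon=9\varepsilon,\qquad\int_{\Omega\setminus A}|\mu_0-m|\,dQ\le6\varepsilon+b\delta+\varepsilon=8\varepsilon.$$
Hence $\int|\mu_0-m||\mu_\theta-\mu_0|dQ\le17\varepsilon$, which proves the main assertion.

For a), note that for every $r>0$,
$$\|\mu_\theta-\mu_0\|\le Q(|\mu_0-m|<r)+r^{-1}\int|\mu_0-m||\mu_\theta-\mu_0|\,dQ.$$
For b), symmetry gives $m\equiv1/2$. By the Cauchy–Schwarz inequality, the excess misclassification probability is at most $2\{\int|\mu_0-1/2||\hat\mu_n-\mu_0|dQ\}^{1/2}$. This tends to zero by the main assertion and Jensen's inequality. □

## 4 Lemmas Used for Proving the Theorems

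**Lemma 1** (for counting packings). *There are $\kappa,\rho,C>0$, depending only on $s$, such that for each $v\in(0,1]$ some finite family $\mathcal E_v$ of ellipsoids has the following properties.*

*a) Every convex $D\subset\Omega$ with $v\le|D|\le2v$ satisfies $E\subset D\subset\rho E$ for some $E\in\mathcal E_v$.*

*b) For $0<z\le1$, we have $\sum_Iz^{\#I}\le\exp(Cz^\kappa/v)$, where $I$ ranges over the subfamilies of $\mathcal E_v$ with pairwise disjoint members.*

**Lemma 2** (for the entropy condition).

*a) Let $\mathcal F_k$ consist of all functions $\sum_{j\in J}g_jp_j$ and $\sum_{j\in J}g_j$, where $J$ is a set of at most $k$ experts in a mixture of any size. If $Q$ has a density, then $H(\varepsilon,\mathcal F_k,Q)\le C(s,Q,\varepsilon)\,k$.*

*b) For every $Q$, the mixtures with at most $k$ experts have $\varepsilon$-entropy at most $C(s,\varepsilon)\,k\ln(2k)$.*

**Lemma 3** (for removing parameter sets; after Schwartz 1965). *Let $\mu_0$ be in the KL support. Let $B_n$ be parameter sets, and let $T_n$ be events determined by the first $n$ observations. If $P_0(T_n^c)$ and $\int_{B_n}P_\theta(T_n)d\pi$ are exponentially small in $n$, then $\pi(B_n\mid\text{data})\to0$ almost surely. In particular, this holds if $\pi(B_n)$ is exponentially small.*

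**Lemma 4** (for the approximation condition). *For every design, the KL support of a fully supported prior contains every measurable $\mu_0$.*

**Definition 4** (*Resolution*). The design $Q$ has *resolution $N$ with $k$ experts* if $\Omega$ has a partition into $N$ cells of $Q$-mass $1/N$ with the following property. For every $\eta\in(0,1/2)$, each function that is constant on the cells with values in $\{\eta,1-\eta\}$ lies in the $L_1(Q)$ closure of $\{\mu_\theta:\theta\in\Theta_k\}$.

**Lemma 5** (for necessity). *Suppose that along a sequence $k\to\infty$, the design has resolution $N(k)$ with $k$ experts and $\ln(1/\lambda_k)=o(N(k))$. Then some fully supported prior on single-layer mixtures, with $K\sim\lambda$, is not C-consistent at $\mu_0\equiv2/3$.*

**Lemma 6** (for singular designs). *Let $s\ge4$, and let $\mathcal K$ be an infinite set of positive integers. There are a design $Q$ and a constant $c>0$ such that, for infinitely many $k\in\mathcal K$, $Q$ has resolution at least $ck\ln k$ with $k$ experts.*

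**Lemma 7** (for separating light and heavy experts). *For each $\delta\in(0,1)$ there is $\Lambda=\Lambda(s,\delta)\ge1$ with the following property. For any single-layer gate and any $w>0$, the set $A=\{x\in\Omega:g_l(x)\le\delta^2\text{ whenever }w_l<w\}$ satisfies*
$$\sum_{j:\,w_j\ge\Lambda w}\int_{\Omega\setminus A}g_j\,dx\le\delta.$$

## 5 Conclusions

The tail thinning of Ge and Jiang (2006) can be dispensed with. Given KL support, a Poisson prior on $K$ guarantees consistency for every design, and a geometric prior does so for every design with a density. Neither guarantee extends to a heavier order of tail, the first from dimension four on.

Necessity here concerns guarantees that hold for all parameter priors. The counterexamples are deliberately constructed, and Theorem 4 shows that independent priors on the experts tolerate far heavier tails.

Several questions remain open here. For singular designs with $s\le3$, the results only place the threshold between the geometric and Poisson tails. Theorem 4 uses a special property of single-layer gates and is not claimed for soft hierarchical ones. We have not studied contraction rates, and the dependence on $\varepsilon$ in Lemma 2 has not been optimized.

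## Appendix: Secondary Propositions and Proofs

We use John's theorem in the following form: a bounded convex set $D$ of positive volume contains an ellipsoid of volume at least $s^{-s}|D|$. Call a family of ellipsoids of common volume $V$ *separated* if any two of them intersect in volume at most $V/2$.

**Proposition 2.** *Let $E$ be an ellipsoid of volume $V$, and let $r\ge1$.*

*a) If $D$ is convex, $|D\cap E|\ge V/r$ and $|D|\le rV$, then $D\subset3sr^2E$.*

*b) A separated family of ellipsoids of volume $V$ inside $rE$ has at most $(17sr^s)^{s^2+s}$ members.*

**Proposition 3.** *Assume the hypotheses of Lemma 5. Let $\mu_0\equiv2/3$, $0<\gamma<1/10$ and $n=\lceil\{N(k)\ln(1/\lambda_k)\}^{1/2}\rceil$. For all large $k$ in the sequence there is a finitely supported measure $B$ on $\Theta_k$, of mass at most one, whose atoms satisfy $\|\mu_\theta-\mu_0\|>0$ and which has the following property. With $P_0$-probability at least $1/60$, some atom $\theta^*$ satisfies*
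$$B\{\theta^*\}R_n(\theta^*)>\max\Big\{e^{-2\gamma n},\ \tfrac34\int R_n\,dB\Big\},\qquad Q(\mu_{\theta^*}\le1/10)\ge1/5.\tag{3}$$

**Proposition 4.** *Let $g$ be positive, continuous and log-concave on $\Omega$, and zero elsewhere. Put $w=\int g$ and $S_g(x)=\int\sqrt{g(x+y)g(x-y)}\,dy$. Then $S_g\le w$. For each $\delta\in(0,1)$ there is $\tau=\tau(s,\delta)\in(0,1)$ such that $\int_{\{S_g<\tau w\}}g\le\delta w$.*

**Proof of Proposition 2.** By affine invariance, take $E$ to be the unit ball.

a) Take distinct $x\in D$ and $y\in D\cap E$. Chords of $E$ have length at most 2, so the projection of $D$ along $x-y$ has $(s-1)$-volume at least $V/(2r)$. The Steiner symmetral of $D$ in that direction contains a double cone over this projection, of total height $|x-y|$. Thus $rV\ge|x-y|V/(2rs)$, and $|x|\le1+2sr^2\le3sr^2$.

b) Write each member as $y+AE$ with $|\det A|=1$. Then $|y|\le r$ and $\|A\|_{op}\le r$, whence $\|A^{-1}\|_{op}\le r^{s-1}$. Suppose two members satisfy
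$$|y-y'|+\|A-A'\|_{op}\le r^{1-s}/(4s).$$
Then $y'+(1-\frac1{4s})A'E\subset y+AE$. They therefore intersect in volume at least $3V/4$, which is excluded. So the pairs $(y,A)$ are $r^{1-s}/(4s)$-separated in a ball of radius $2r$ in a normed space of dimension $s^2+s$. Comparing volumes gives the bound. □

**Proof of Lemma 1.** Put $V=(12s^2)^{-s}v$. Let $\mathcal E_v$ be a maximal separated family of ellipsoids of volume $V$ in $\Omega$. It is finite by Proposition 2b.

a) By John's theorem there is an ellipsoid $E_1$ of volume $V$ with $12sE_1\subset D$. By maximality, some $E\in\mathcal E_v$ has $|E\cap E_1|>V/2$. Proposition 2a with $r=2$ gives $E\subset12sE_1\subset D$. A second application, with $r=2(12s^2)^s$, gives $D\subset\rho E$.

b) *Large subfamilies contain an ellipsoid that meets many others.* By Proposition 2, there are $C_1,b$, depending only on $s$, such that
$$\#\{E'\in\mathcal E_v:|E\cap E'|\ge V/r\}\le C_1r^b\qquad(E\in\mathcal E_v,\ r\ge1).\tag{4}$$
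Let $\mathcal S\subset\mathcal E_v$ have $t\ge1$ members, and put $d=tV$. Since $|\Omega|=1$,
$$\sum_{E,E'\in\mathcal S}|E\cap E'|=\int_\Omega\Big(\sum_{E\in\mathcal S}1_E\Big)^2dx\ge d^2.$$
Hence some $E\in\mathcal S$ has $\sum_{E'\in\mathcal S}|E\cap E'|\ge dV$. Let $\Delta$ be the number of members of $\mathcal S$ that meet this $E$, including itself. By (4),
$$d\le C_1r^b+\Delta/r\qquad\text{for every }r\ge1.$$
For $d\ge2C_1$, the choice $r=(d/2C_1)^{1/b}$ gives $\Delta\ge dr/2$. Put $a=1/(3b)$. There is then $d_0\ge1$, depending only on $s$, such that
$$\Delta-1\ge d^{1+2a}\quad\text{and}\quad\exp(d^a)\ge d^{1+a}\qquad\text{whenever }d\ge d_0.\tag{5}$$

*Counting by induction.* Define the nonincreasing sequence $\omega_t=\min\{z,(tV/d_0)^{-1-a}\}$. For the $t$ and $\Delta$ above,
$$z\le\omega_t\exp\{(\Delta-1)\omega_t\}.\tag{6}$$
This is clear if $\omega_t=z$. Otherwise $d>d_0$ and $\omega_t\ge d^{-1-a}$, so the right side is at least 1 by (5).

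Let $Z(\mathcal S)$ be the sum of $z^{\#I}$ over the disjoint subfamilies $I$ of $\mathcal S$, including the empty one. Put $W_t=\omega_1+\dots+\omega_t$. We show by induction on $t=\#\mathcal S$ that $Z(\mathcal S)\le e^{W_t}$. The case $t=0$ is trivial.

A disjoint subfamily either omits $E$, or contains $E$ and omits the other $\Delta-1$ members that meet it. By the induction hypothesis, monotonicity and (6),
$$Z(\mathcal S)\le e^{W_{t-1}}+ze^{W_{t-\Delta}}\le e^{W_{t-1}}\{1+ze^{-(\Delta-1)\omega_t}\}\le e^{W_{t-1}}(1+\omega_t)\le e^{W_t}.$$
Finally,
$$\sum_{t\ge1}\omega_t\le\frac1V\int_0^\infty\min\{z,(u/d_0)^{-1-a}\}\,du=\frac{d_0(1+1/a)}{V}\,z^{a/(1+a)}.$$
This proves b) with $\kappa=a/(1+a)$. □

**Proof of Lemma 2.** We use the random utility representation of the softmax (McFadden 1974). Add independent standard Gumbel variables to all scores. At every node, send $x$ to the child with the largest perturbed score, breaking ties by index. The sets $D_j$ of points reaching leaf $j$ are disjoint and convex, and $P(x\in D_j)=g_j(x)$.

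With an independent standard logistic variable $\xi$, put
$$U=\bigcup_{j\in J}D_j\cap\{x:\alpha_j+\beta_j^Tx+\xi>0\}.$$
Then $P(x\in U)=\sum_{j\in J}g_jp_j$. Omitting the half-spaces gives $\sum_{j\in J}g_j$ instead. So each $F\in\mathcal F_k$ equals $E1_U$ for a random $U\in\mathcal U_k$.

Now apply Maurey's sampling argument (see Barron 1993). The average of $r=\lceil\varepsilon^{-2}\rceil$ independent copies of $1_U$ has expected squared $L_2(Q)$ error at most $1/(4r)$. Some realization is therefore within $\varepsilon/2$ of $F$ in $L_1(Q)$. Consequently, the $\varepsilon$-entropy of the functions is at most $r$ times the $\varepsilon/2$-entropy of the possible sets $U$.

a) Choose $\varepsilon'\le\varepsilon_0$ such that $|A|\le\varepsilon'$ implies $Q(A)\le\varepsilon/2$. Apply Theorem 3 with accuracy $\varepsilon'$.

b) Here $J$ contains all experts. There are fewer than $2k$ nodes, and at most $16^k$ tree shapes. For a given shape, whether a given point belongs to $U$ is determined by the signs of at most $5k^2$ linear forms in at most $3k(s+1)$ coefficients. Since $u$ linear forms in $d$ variables have at most $(1+2u)^d$ sign patterns, shattering $N$ points requires
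$$2^N\le16^k(1+10Nk^2)^{3k(s+1)}.$$
The VC dimension is thus at most $Ck\ln(2k)$. A class of VC dimension $d$ has an $\varepsilon$-net in $L_1(Q)$ of size at most $e(d+1)(2e/\varepsilon)^d$ (Haussler 1995), which gives the claim. □

**Proof of Lemma 3.** We have $E_0[1_{T_n}\int_{B_n}R_nd\pi]\le\int_{B_n}P_\theta(T_n)d\pi$. By Markov's inequality and the Borel–Cantelli lemma, there is $c>0$ such that $\int_{B_n}R_nd\pi\le e^{-cn}$ eventually, almost surely. The strong law and Fatou's lemma, applied on $KL_{c/2}$, give $e^{cn}\int R_nd\pi\to\infty$ almost surely. For the last assertion, take $T_n$ to be the sure event. □

**Proof of Lemma 4.** Clipping $\mu_0$ to $[\eta,1-\eta]$ costs at most $-\ln(1-\eta)$ in KL divergence. On functions with values in $[\eta/2,1-\eta/2]$, the divergence from $\mu_0$ is Lipschitz in $L_1(Q)$. It therefore suffices to show that $\pi$ charges every uniform neighborhood of each continuous $h:\Omega\to[\eta,1-\eta]$.

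Take a fine grid $\{c_j\}$, constant experts $h(c_j)$, and scores $b(2c_j^Tx-|c_j|^2)$. The gates are proportional to $\exp(-b|x-c_j|^2)$, so for large $b$ the mixture is uniformly close to $h$. Split experts until their number $k$ has $\lambda_k>0$. The map $\theta\mapsto\mu_\theta$ is continuous on $\Theta_k$ in the uniform norm, so full support finishes the proof. □

**Proof of Proposition 3.** Write $N=N(k)$ and $\eta=n/N$. Along the sequence, $n\to\infty$ and $\eta\to0$. For a word $c\in\{0,1\}^N$, let $\mu_c$ equal $1-\eta$ on the cells labeled 1 and $\eta$ on the others. Draw the letters of $c$ independently, each equal to 1 with probability $2/3$. Let $H_0$ be the Shannon entropy of one letter.

*Moments of the likelihood.* Let $J$ be the number of observations that share a cell with another. Then $E_0J\le\eta n$, so $J\ln(1/\eta)=o_P(n)$. Condition on the data and take $a\in\{1/2,1/4\}$. An observation alone in its cell, whose response has true probability $p\in\{1/3,2/3\}$, contributes to $E_cL_n(\mu_c)^a$ the factor
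$$p(1-\eta)^a+(1-p)\eta^a=p\{1+o(1)\}.$$
The other observations together contribute a factor between $\eta^J$ and 1. Also $L_n(\mu_0)=e^{-nH_0+o_P(n)}$ by the law of large numbers. Hence
$$E_cL_n(\mu_c)^a=e^{-nH_0+o_P(n)}\qquad(a=1/2,\ 1/4).\tag{7}$$

*The random code.* Put $t_0=\lceil e^{n(H_0-\gamma)}\rceil$. Draw independent words $c_t$ for $t>t_0$, independently of the data, and give $c_t$ the weight $t_0/t^2$. These weights sum to at most one. Still conditioning on the data, put
$$Z=E_cL_n(\mu_c)^{1/2},\qquad U_t=L_n(\mu_{c_t})^{1/2}/Z,\qquad V_t=U_t/t.$$
The $U_t$ are independent copies of a variable $U$ with mean one. The weighted likelihood of $c_t$ is $t_0Z^2V_t^2$.

For $u>0$, we have $\sum_tP(V_t>u)\le EU/u=1/u$. Hence $P(\sup_tV_t>4)\le1/4$, and
$$E\sum_tV_t^21\{V_t\le4\}\le\int_0^42u\cdot u^{-1}\,du=8.$$
It follows that $P(\sum_tV_t^2\le32)\ge1/2$.

In the other direction, put $y=10(t_0+1)$. By (7),
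$$E\min(U,y)\le y^{1/2}EU^{1/2}=e^{-\gamma n/2+o_P(n)}.$$
So, with $P_0$-probability tending to one,
$$\sum_{t>t_0}P(V_t>10)\ge E(U/10-t_0-1)_+=\frac{1-E\min(U,y)}{10}\ge\frac1{20}.$$
The events $\{V_t>10,\ \sum_{u\ne t}V_u^2\le32\}$ are disjoint. By independence, their union has conditional probability at least $1/40$.

On this union, one word carries a fraction at least $100/132>3/4$ of the total weighted likelihood. Its weighted likelihood ratio is at least
$$t_0Z^2/L_n(\mu_0)=e^{-\gamma n+o_P(n)}.$$
Its letters on the cells without observations, of which there are at least $N-n$, are independent of all the $V_t$. With probability tending to one, at least $N/4$ of these letters are zero.

*Fixing the code.* By Fubini's theorem, for large $k$ some fixed sequence $(c_t)$ has the following property. With $P_0$-probability at least $1/50$, one word satisfies the first inequality in (3) and has at least $N/4$ zeros. Merge repeated words, which preserves this property and leaves at most $2^N$ atoms.

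By Definition 4, each $\mu_c$ can be approximated in $L_1(Q)$ by some $\mu_{\theta(c)}$ with $\theta(c)\in\Theta_k$. As the approximations improve, the finitely many likelihoods converge in $P_0$-probability. The strict inequality in (3) therefore persists with probability at least $1/60$. Since $\eta<1/20$ eventually, close enough approximations also give the second inequality in (3), and $\|\mu_{\theta(c)}-\mu_0\|>0$ for every $c$. Transfer the weights to the points $\theta(c)$ to obtain $B$. □

**Proof of Lemma 5.** As in Barron, Schervish and Wasserman (1999), the prior will charge neighborhoods of the truth very lightly.

Choose parameters $\vartheta_1,\vartheta_2,\dots$ from the spaces $\Theta_k$ with $\lambda_k>0$, dense in each of them, with $\|\mu_{\vartheta_j}-\mu_0\|>0$. This is possible because raising all expert intercepts strictly increases $\mu_\theta$. Write $k(\vartheta_j)$ for the number of experts in $\vartheta_j$. Put $n_0=k_0=0$.

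At stage $j\ge1$, give $\vartheta_j$ the mass $2^{-j-1}\lambda_{k(\vartheta_j)}e^{-n_{j-1}}$. The atoms used so far, together with the constant $1/2$, give finitely many regression functions different from $\mu_0$. By the law of large numbers, there is $\gamma_j\in(0,1/10)$ such that all their likelihood ratios are at most $e^{-5\gamma_jn}$ with probability tending to one.

Apply Proposition 3 with $\gamma_j$ to obtain $k_j$, $n_j$ and $B_j$. Its choice of $n$ satisfies $\ln(1/\lambda_k)=o(n)$. We can therefore take $k_j>k_{j-1}$ so large that the preceding probability is at least $1-1/j$ at $n=n_j$, and
$$n_j>n_{j-1},\qquad\gamma_jn_j\ge j,\qquad2e^{-\gamma_jn_j}\le\lambda_{k_j}\le2^{-j}e^{-n_{j-1}}.$$
Add $(\lambda_{k_j}/2)B_j$ to the prior.

After all stages, each $\Theta_k$ has received mass at most $\lambda_k$. Put the remainder at $0\in\Theta_k$, where $\mu_\theta\equiv1/2$. The resulting prior is fully supported and has $K\sim\lambda$.

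Consider the contributions to $\int R_nd\pi$ at $n=n_j$.

- The atoms placed before $B_j$, together with the remainder, contribute at most $e^{-5\gamma_jn_j}$ with probability at least $1-1/j$.
- The later stages have total mass at most $e^{-n_j}$. By Markov's inequality, they contribute at most $e^{-n_j/2}\le e^{-5\gamma_jn_j}$ with probability at least $1-e^{-n_j/2}$.
- On the event (3), the atom $\theta^*$ contributes at least $e^{-3\gamma_jn_j}$, and more than three quarters of the contribution of $B_j$.

So with probability at least $1/60-o(1)$, the atom $\theta^*$ has posterior mass at least $\frac34(1+2e^{-2j})^{-1}$. This exceeds $2/3$ for $j\ge2$. Then $\hat\mu_n\le\frac23\cdot\frac1{10}+\frac13<\frac12$ on a set of $Q$-mass at least $1/5$, and the excess misclassification probability is at least $1/15$. Its expectation has limit superior at least $1/900$. □

**Proof of Lemma 6.** We use the theorem of Csikós, Mustafa and Kupavskii (2019): for $s\ge4$ and all large $r$, unions of $r$ half-spaces shatter some set of $M_r\ge c_0r\ln r$ points in $\mathbb R^s$, where $c_0>0$ is a constant. The set is finite, so the half-spaces can be chosen with none of its points on their boundaries.

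We construct nested families of disjoint closed balls in $\Omega$, of equal radii within each stage. Start with $N_0=1$ ball. Given $N_{i-1}$ balls, choose a large $k_i\in\mathcal K$ with $k_i\ge4N_{i-1}^2$, and put $r=\lfloor k_i/N_{i-1}\rfloor-1$. Then $r\ge k_i/(2N_{i-1})\ge\sqrt{k_i}$.

Place a scaled copy of the shattered set inside each current ball. Surround the new points by balls small enough to be disjoint, to lie in their parents, and to avoid the finitely many boundary hyperplanes used for shattering. Their number is $N_i=N_{i-1}M_r\ge(c_0/4)k_i\ln k_i$. Let $Q$ be the measure on the limiting Cantor set that gives mass $1/N_i$ to each ball of stage $i$.

Label the balls of stage $i$ arbitrarily by 0 and 1. In the parent with center $c$, there are affine functions $h_{c,1},\dots,h_{c,r}$ whose maximum is positive on the balls labeled 1 and negative on the others. Put $h_{c,0}=0$ and take the scores
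$$\ell_{c,l}(x)=b\{2c^Tx-|c|^2+\tau h_{c,l}(x)\},\qquad0\le l\le r.$$
Give expert $(c,0)$ the constant value $\eta$, and the other experts the value $1-\eta$.

Every point of a parent ball is strictly nearer to its own center than to any other. For small $\tau>0$, the largest score at a point of the support therefore belongs to its own parent, and has $l=0$ exactly when the label is 0. As $b\to\infty$, the mixture converges in $L_1(Q)$ to the prescribed function. It uses $N_{i-1}(r+1)\le k_i$ experts, and splitting raises this to $k_i$. □

**Proof of Proposition 4.** The bound $S_g\le w$ is the Cauchy–Schwarz inequality.

For the rest, translate and multiply by a constant so that $\max g=g(0)=1$. Log-concavity gives $\sqrt{g(x)}\le g(x/2)$, so $\int\sqrt g\le2^sw$. Put $a=(\delta2^{-s-1})^2$, and let $G$ be the convex set $\{g\ge a\}$. Then
$$\int_{G^c}g\le\sqrt a\,2^sw=\delta w/2,\qquad w/2\le|G|\le w/a.$$
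Let $E\subset G$ be an ellipsoid with center $z$ and volume at least $s^{-s}|G|$. Put $t=\delta a/(2s)$ and $G'=(1-t)G+tz$. Since $|G\setminus G'|\le st|G|\le\delta w/2$, the integral of $g$ outside $G'$ is at most $\delta w$.

For $x\in G'$ and $y\in\{t(e-z):e\in E\}$, both $x+y$ and $x-y$ lie in $G$. Hence $S_g(x)\ge at^s|E|\ge\tau w$ on $G'$, with $\tau=a(t/s)^s/2$. □

**Proof of Lemma 7.** Each gate $g_j=\exp(\ell_j-\ln\sum_le^{\ell_l})$ is log-concave. Extend it by zero outside $\Omega$. Because the scores are affine, the ratio $g_j(x+y)g_j(x-y)/g_j(x)^2$ does not depend on $j$. The same is then true of $S_{g_j}(x)/g_j(x)$, for $x\in\Omega$.

If $x\in\Omega\setminus A$, some expert $l$ has $w_l<w$ and $g_l(x)>\delta^2$. For every $j$,
$$S_{g_j}(x)=g_j(x)\frac{S_{g_l}(x)}{g_l(x)}<\frac w{\delta^2}.$$
Take $\Lambda=1/(\tau\delta^2)$, with $\tau$ from Proposition 4. If $w_j\ge\Lambda w$, then $S_{g_j}<\tau w_j$ throughout $\Omega\setminus A$. Proposition 4 gives $\int_{\Omega\setminus A}g_j\le\delta w_j$. Summing over $j$ completes the proof. □
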